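\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\vertices}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde{O}}

\title{\bf Forwarding Without Remembering: \\ Spreading Many Rumors in Synchronous Digraphs \\ with a Few Words of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forwarding without repeating (\texttt{fwr}) spreads $m$ rumors efficiently over a strongly connected digraph, but every vertex has to remember every rumor. When a vertex has room for only a constant number of rumors, the best delay we know of from earlier methods is $O(mD)$, where $D$ is the diameter. This can be quadratic in the number $n$ of vertices. We show that near-linear delay is always possible. The network is synchronous, its topology is unknown, and each vertex starts with at most one rumor. Memory means working space, apart from one receive buffer per incoming edge. Our first algorithm is randomized and anonymous, and assumes that $n$, $m$ and $D$ are known. With $O(S)$ words of memory per vertex, for any $S\ge1$, it finishes with high probability in $\tO\big(m+D+\sqrt{D\min\{n,mD\}/S}\big)$ rounds and sends $\tO(m)$ messages per edge. Our second algorithm treats the case where every vertex has a rumor and can address its outgoing edges separately. It is deterministic, knows neither $n$ nor $D$, uses $O(1)$ words per vertex, and halts after $O(n\log^2 n)$ rounds. For all-to-all spreading on bounded-degree digraphs, the memory of \texttt{fwr} can therefore be cut from $n$ rumors to a constant number, at the price of a factor $O(\log^2 n)$ in delay and transmissions.
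\end{abstract}

\section{Introduction}

We consider the problem of delivering $m$ rumors to all $n$ vertices of a strongly connected digraph of diameter $D$. The links are one-way, and the vertices do not know the topology. Gripon, Skachek and Rabbat~\cite{GSR} showed that memory is useful for this task. In their protocol, \emph{forwarding without repeating} (\texttt{fwr}), each rumor crosses each edge at most once. On bounded-degree digraphs with a bounded number of rumors, this saves an unbounded factor in transmissions over classical push gossip and over the network coding scheme of~\cite{Deb}. The memory of \texttt{fwr}, however, is proportional to $m$. We ask how much of it is really needed.

The question matters for the small devices that motivate~\cite{GSR}. If each of them contributes one rumor, then \texttt{fwr} requires each of them to store the input of the entire network. With two-way links this is easily avoided: the rumors are moved up and down a spanning tree, and a vertex with a full buffer asks its neighbors to wait. With one-way links, a vertex cannot answer its predecessors, and it does not know which successor leads anywhere useful. If it sends to all of them, then copies of a rumor can reach the same vertex many rounds apart, and something has to stop them from multiplying.

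We recall the closest earlier work. With unrestricted memory, the pipelining argument of Topkis~\cite{Topkis} gives delay $O(m+D)$ whenever no edge idles while its tail has a rumor that it has not yet carried. The argument follows a single path, so it applies to digraphs. Haeupler~\cite{Haeupler} analyzes a round-robin version for gossip. With room for $O(1)$ rumors, one can flood the smallest undelivered rumor every $D$ rounds, which takes $mD$ rounds. The known small-memory constructions of routing trees for one-way links do not improve on this. Afek and Gafni~\cite{AG} use $O(n|\edges|)$ time, where $\edges$ is the edge set. For bounded degree, Even, Litman and Winkler~\cite{ELW} use $O(n^2)$ time, and Ostrovsky and Wilkerson~\cite{OW} use $O(nD)$; see also~\cite{Goldstein}. These constructions work in weaker models than ours, namely asynchronous networks or networks of finite automata. Kuhn and Oshman~\cite{KO} study aggregation in digraphs with short messages and unrestricted memory. Memory bounds in undirected networks are the subject of the recent papers~\cite{BenBasat,EG}.

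We introduce two algorithms, \emph{timed forwarding} (\texttt{tfw}) and \emph{basin merging} (\texttt{bmg}). Both run in the synchronous model of Section~\ref{sec:notation}, on every strongly connected digraph, with at most one initial rumor per vertex. A word has room for a rumor and a counter. Our results are as follows.
\begin{itemize}
\item Suppose that $n$, $m$ and $D$ are known. With $O(1)$ words per vertex, \texttt{tfw} has delay
\[
\tO\big(m+\min\{\sqrt{nD},\,D\sqrt m\}\big)
\]
and makes $\tO(m|\edges|)$ transmissions, with high probability. The delay is always $\tO(n)$. It matches the unrestricted-memory bound, up to logarithmic factors, once $m\ge\min\{D^2,\sqrt{nD}\}$. More memory gives a smooth trade-off, and $O(\sqrt n)$ words give delay $\tO(m+D)$ for all $m$ and $D$ (Theorem~\ref{thm:tfw} and Corollary~\ref{cor:tfw}).

\item Suppose that every vertex has a rumor and can address its outgoing edges separately. Then \texttt{bmg} delivers all rumors and halts in $O(n\log^2n)$ rounds with $O(1)$ words per vertex. It is deterministic and needs no knowledge of $n$ or $D$ (Theorem~\ref{thm:bmg}).
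\end{itemize}

The idea behind \texttt{tfw} is that a source does not need a route to a collecting vertex. It only needs its \emph{distance} to that vertex. With this number it can time its flood so that one register per vertex suppresses all duplicates. The work lies in finding many such distances at once. The idea behind \texttt{bmg} is that small trees can afford to be merged one at a time: there are $O(n/k)$ trees of size about $k$, and each can find a way out in time nearly linear in $k$.

Several ingredients are borrowed. Flooding by sequence numbers is classical~\cite{MRR}. Hussak and Trehan~\cite{HT} analyze a ranked flooding rule and observe that it can lose messages when there are several sources. Staggered breadth-first searches are used in undirected networks in~\cite{HW}. We also use samples that hit shortest paths~\cite{UY}, nested samples~\cite{TZ}, exponential backoff, and random delays~\cite{LMR,Ghaffari}. The deterministic algorithm uses fragment merging~\cite{GHS}, the search for an outgoing edge by cancelling internal edges~\cite{KKT}, time slots on a tree as in~\cite{EG}, and path marking in the manner of~\cite{ELW}.

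\section{Notation, Assumptions, and Problem Formulation} \label{sec:notation}

Let $\graph=(\vertices,\edges)$ be a strongly connected digraph with $n\ge2$ vertices and no loops or parallel edges. We write $\dist(u,v)$ for the length of a shortest path from $u$ to $v$, and $D$ for the largest such distance. For a set $Z$, let $\dist(u,Z)=\min_{v\in Z}\dist(u,v)$, which is infinite if $Z$ is empty. The outgoing edges of $v$ are numbered $1,\dots,d^{out}(v)$, and these numbers are called \emph{ports}. A vertex knows its ports but not where they lead.

There are $m\ge1$ \emph{sources}, each holding one rumor. The rumors are distinct strings of $w$ bits. A \emph{word} consists of $w+\lceil\log_2n\rceil$ bits. Thus $O(1)$ words are $O(\log n)$ bits when $w=O(\log n)$.

All vertices start together and work in synchronous rounds. In a round, a vertex may send a message of $O(1)$ words on each outgoing edge. A message sent at time $t$ can be read at time $t+1$ from a read-only buffer at the head of the edge, and it is then erased. Output is write-only: a vertex hands a rumor to its application and cannot read it back. Similar conventions are used in~\cite{BenBasat,EG}.

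\begin{definition}
An algorithm \emph{covers} $\graph$ when every vertex has output every rumor. Its \emph{delay} is the number of rounds this takes. A \emph{transmission} is one message on one edge. The \emph{memory} is the largest working space used by any vertex.
\end{definition}

In~\cite{GSR}, a vertex may send to only one successor per round. If all in- and out-degrees are at most a known constant $d$, then $d$ such rounds simulate one of ours, and the buffers of a vertex occupy $O(1)$ words. On these graphs our bounds therefore hold under that restriction as well, with the buffers counted as memory.

For bounded in-degree and $w\ge2\log_2n$, the worst-case delay is $\Omega(m+D)$ whatever the memory. Indeed, a source may be at distance $D$ from some vertex. Also, a vertex receives $O(w)$ bits per round and must distinguish at least $\binom{2^w-1}{m-1}\ge2^{(m-1)w/2}$ sets of rumors.

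The notation $\tO$ hides factors polylogarithmic in $n$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c_0}$, for any constant $c_0$ fixed in advance. We set
\[
\lambda=c\ln n,\qquad \mu=\lceil12\lambda\rceil+1,
\]
where the constant $c$ is large enough in terms of $c_0$. We use the following Chernoff bound~\cite[Theorem~4.4]{MU}. If $X$ is a sum of independent indicator variables, then
\begin{equation}
P(X\ge y)\le2^{-y}\qquad\text{for } y\ge6\,\mathsf{E}[X].
\label{eq:chernoff}
\end{equation}
Powers of two always have nonnegative exponents.

\section{Algorithms} \label{sec:algorithms}

\subsection{Ordered flooding (\texttt{ofl})}

In this subroutine, each packet carries a \emph{key} from a totally ordered set. A key may have an expiry time, from which on all packets with that key are ignored. A vertex $v$ remembers only the largest key it has accepted, in a register $R(v)$ that is initially $-\infty$. Algorithm~\ref{alg:ofl} gives the rule.

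\begin{algorithm}[h]
\small
\SetAlgoLined
At each time:\\
\Begin{
among the unexpired packets that arrive at $v$ or are created at $v$, take one with the largest key\;
\If{there is such a packet and its key exceeds $R(v)$}{
\emph{accept} it: store its key in $R(v)$ and send it to all successors\;
}}
\caption{Ordered flooding (\texttt{ofl}) at vertex $v$.}
\label{alg:ofl}
\end{algorithm}

A vertex accepts each key at most once, so nothing is repeated. Packets may be lost, and the next lemma limits how. Fix a vertex $r$, the \emph{root}, and write $\delta(v)=\dist(v,r)$.

\begin{lemma} \label{lem:ofl}
The following hold for \texttt{ofl}.
\begin{enumerate}
\item[(a)] Let a packet with key $\kappa$ be created at $v_0$ at time $t$, and let $v_0,\dots,v_p$ be a path. Suppose that $\kappa$ is unexpired at time $t+p$, and that no $v_i$ accepts a larger key by time $t+i$. Then $v_p$ accepts some packet with key $\kappa$ by time $t+p$.
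\item[(b)] Suppose that only $r$ creates packets, at most one at a time, with the creation time as key and no expiry. Then every vertex accepts every packet within $D$ rounds.
\item[(c)] Suppose that every packet created at a vertex $v$ at time $t$ has key $t+\delta(v)$ and no expiry. Then, for every key $\kappa$ that is used, $r$ accepts a packet with key $\kappa$ at time $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we use induction on $i$. A packet with key $\kappa$ is presented to $v_i$ by time $t+i$, after which $R(v_i)\ge\kappa$. No larger key has been accepted, so $v_i$ has accepted and forwarded a packet with key $\kappa$.

For (b), apply (a) to a shortest path from $r$. A later packet cannot reach $v_i$ by time $t+i$.

For (c), the triangle inequality shows that a packet with key $\kappa'$ cannot be at a vertex $v$ before time $\kappa'-\delta(v)$. On a shortest path to $r$ we have $t+i=\kappa-\delta(v_i)$, so (a) applies.
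\end{proof}

\subsection{Timed forwarding (\texttt{tfw})}

Here all vertices know $n$, $m$ and $D$. They first flood the smallest rumor for $D$ rounds, sending only when their current minimum improves. The source of that rumor becomes the root $r$. Each vertex also draws a random name of $O(\log n)$ bits. W.h.p.\ the names are distinct, and we assume this from now on.

\paragraph{Sweeps.}
A \emph{sweep} has two parameters known to everyone: an integer $K$ with $1\le K\le\mu n$, and a power of two $H\le8D$. It has at most $K$ \emph{participants}. Each participant $u$ knows its \emph{group} $g(u)$ and an integer \emph{offset} $b(u)\ge0$. Each group $g$ has a set $Z_g$ of \emph{targets}. There are two kinds of sweep.

\begin{description}
\item[In a measuring sweep,] all participants are in group $0$, we have $Z_0=\{r\}$, and $b(u)\le\delta(u)<b(u)+H$ for every participant $u$.
\item[In a testing sweep,] all offsets are $0$, the groups are integers in $[0,D/H]$, and three conditions hold.
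\begin{enumerate}
\item[(T1)] Given $g$, a vertex $v$ can decide whether $v\in Z_g$. If so, it knows $\delta(v)$.
\item[(T2)] For each participant $u$, at most $\mu$ vertices $v\in Z_{g(u)}$ have $\dist(u,v)<H$.
\item[(T3)] If $u,u'$ are participants and $g(u')>g(u)$, then $\dist(u',Z_{g(u)})\ge2H$.
\end{enumerate}
\end{description}
Conditions (T1)--(T3) hold trivially in a measuring sweep. In both kinds, the \emph{excess} of $u$ is
\[
e(u)=\dist(u,Z_{g(u)})-b(u)\ge0 .
\]
The purpose of the sweep is to acknowledge the participants with $e(u)<H$.

Let $\tau$ be the smallest power of two with $\tau\ge\min\{H,\sqrt{HD/K}\}$, and let $t_0=D+H$. The sweep consists of \emph{windows} $j=0,\dots,H/\tau-1$. A window consists of \emph{attempts} $a=0,1,2,\dots$, and attempt $a$ has $q=2^{\lfloor a/\mu\rfloor}$ slots. An attempt runs three fresh, separate copies of \texttt{ofl}, on a clock that goes from $0$ to $t_0+q\tau+2D$.

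\begin{enumerate}
\item \textbf{Probes.} Each participant $u$ not acknowledged earlier in the sweep draws a slot $\sigma(u)$ uniformly from $\{0,\dots,q-1\}$. At time
\[
t(u)=t_0+\sigma(u)\tau-b(u)-j\tau
\]
it creates a probe containing its name, its rumor if it has one, and $t(u)$. The key is $(g(u),\sigma(u))$, ordered lexicographically. A key $(g,\sigma)$ expires at time $t_0+(\sigma+1)\tau$.
\item \textbf{Reports.} When $v\in Z_g$ accepts a probe of group $g$ at time $t$, it creates a report with key $t+\delta(v)$. The report contains the probe and its age $t-t(u)$.
\item \textbf{Acknowledgments.} The root broadcasts each report that it accepts, as in Lemma~\ref{lem:ofl}(b). The participant named in the report is then \emph{acknowledged}.
\end{enumerate}
By Lemma~\ref{lem:ofl}(b,c), every vertex sees all acknowledgments before the attempt ends. The window ends after the first attempt with no acknowledgment.

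\paragraph{Landmarks.}
A single measuring sweep with zero offsets would already spread the rumors. Landmarks provide better offsets, and hence a smaller $H$. Each vertex draws $\rho(v)$ uniformly from $\{1,\dots,n\}$. With $J=\lfloor\log_2m\rfloor$, put
\[
L_0=\{r\},\qquad L_i=\{r\}\cup\{v:\rho(v)\le2^i\}\quad(1\le i\le J).
\]
Let $H_i$ be the smallest power of two with $H_i\ge\min\{D+1,\lambda n/2^i\}$. Note that $H_i\le2D$ and $H_0>D$.

The procedure \textsc{Locate}$(U,K,i)$ in Algorithm~\ref{alg:tfw} is called when the vertices of $L_i$ know $\delta$. It teaches $\delta$ to a set $U$ of at most $K$ vertices.

\begin{algorithm}[h]
\small
\SetAlgoLined
\textsc{Locate}$(U,K,i)$:\\
\Begin{
$\beta\leftarrow$ the smallest power of two that is at least $4D$, and $g(u)\leftarrow0$ for all $u\in U$\;
\While{$\beta\ge4H_i$}{
\For{$i'=0,\dots,i$}{
run a testing sweep with parameters $K,H_i$ and targets $Z_g=\{v\in L_{i'}:\delta(v)<(g+\frac12)\beta\}$, whose participants are the members of $U$ not yet acknowledged for this $\beta$\;
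}
$g(u)\leftarrow2g(u)$ if $u$ was acknowledged for this $\beta$, and $g(u)\leftarrow2g(u)+1$ otherwise\;
$\beta\leftarrow\beta/2$\;
}
$b(u)\leftarrow\beta g(u)$ for all $u\in U$\;
run a measuring sweep with parameters $K,4H_i$, participants $U$ and offsets $b(u)$\;
}
Main program:\\
\Begin{
\lFor{$i=0,\dots,J-1$}{\textsc{Locate}$(L_{i+1},\mu2^{i+1},i)$}
\textsc{Locate}$(\text{sources},m,J)$, and output the rumors acknowledged in its measuring sweep\;
}
\caption{Timed forwarding (\texttt{tfw}).}
\label{alg:tfw}
\end{algorithm}

\subsection{Basin merging (\texttt{bmg})}

Here every vertex has a rumor, which also serves as its \emph{label}. Each message carries the label of its sender and the port used.

Each vertex has a \emph{pointer}, which is either one of its ports or empty. Initially all pointers are empty. We will show that the pointers never form a cycle. A vertex $s$ with an empty pointer is a \emph{sink}. Its \emph{basin} $\cB(s)$ is the set of vertices whose pointers lead to $s$, including $s$ itself. If $v$ points to $v'$, then $v$ is a \emph{child} of $v'$.

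In general a vertex does not know its basin. A sink that wants to join another basin must therefore send messages that may leave its own basin and disturb other sinks. The procedure \textsc{Step}$(k)$, where $k$ is a power of two, makes these disturbances harmless and lets at least one sink proceed. Each of its parts is given a fixed number of rounds that depends only on $k$.

\begin{enumerate}
\item \textbf{Activation.} A sink $s$ is \emph{active} if $|\cB(s)|\le k$.

\item \textbf{Territories.} Each vertex $v$ takes as its color the smallest label of an active sink $s$ with $\dist(s,v)\le k$, if there is one. Each active sink $s$ whose color is its own label runs a breadth-first search of depth $k$ through the vertices of that color. The set reached is its \emph{territory} $\cT(s)$. Only sinks with a territory take part in what follows.

\item \textbf{Numbering.} Let $\cY(s)$ consist of the vertices of $\cB(s)$ whose entire pointer path lies in $\cT(s)$. Each $v\in\cY(s)$ learns the length $h(v)$ of that path and a number $\nu(v)\in\{0,\dots,k-1\}$. The numbers are distinct within $\cY(s)$. A second breadth-first search finds the set $\cC(s)$ of vertices reachable from $s$ within $\cY(s)$.

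\item \textbf{Candidate.} The sink $s$ finds an edge leaving $\cC(s)$, called its \emph{candidate}. If there is none, then $\cC(s)=\vertices$ by strong connectivity. In that case all rumors are collected and broadcast by $s$, and all vertices halt.

\item \textbf{Veto.} The label of $s$ is sent over its candidate as a token. For $k$ further rounds, every vertex of $\graph$ passes the smallest token it has received along its pointer. A sink with a candidate \emph{switches} unless it has received a token less than or equal to its own label.

\item \textbf{Switch.} If $s$ switches, take the path of the second search from $s$ to the tail of the candidate, followed by the candidate. The tail of each edge of this path sets its pointer to that edge. All pointers change together at the end of the step.
\end{enumerate}

Only the pointers, the rumors and the loop counters of Algorithm~\ref{alg:bmg} are kept between steps.

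\begin{algorithm}[h]
\small
\SetAlgoLined
\For{$N=2,4,8,\dots$}{
\For{$k=1,2,4,\dots,N$}{
repeat \textsc{Step}$(k)$ exactly $2N/k$ times\;
}}
\caption{Basin merging (\texttt{bmg}).}
\label{alg:bmg}
\end{algorithm}

\section{Randomized setting} \label{sec:randomized}

A sweep pays about $D$ rounds for each of its $H/\tau$ windows and about $\tau$ rounds for each participant. The choice of $\tau$ balances these costs. The essential point is that participants whose excess lies beyond the current window do not obstruct those within it, however numerous they are. The following lemma is proved in Appendix~\ref{app:sweep}.

\begin{lemma} \label{lem:sweep}
A sweep uses $O(1)$ words of memory, and w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] The acknowledged participants are exactly those with $e(u)<H$. In a measuring sweep, each participant $u$ is acknowledged once, and the age in its acknowledgment is $\delta(u)$.
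\item[(b)] The sweep takes $\tO(K+D+\sqrt{KHD})$ rounds.
\item[(c)] Each vertex sends in $\tO(K)$ rounds.
\end{enumerate}
\end{lemma}

By (c), several sweeps can share the edges if there is memory for them. This gives the next lemma, which is proved in Appendix~\ref{app:memory}.

\begin{lemma} \label{lem:memory}
For every integer $S\ge1$, a sweep can be replaced by a procedure that uses $O(S)$ words of memory, takes a fixed number $\tO(K+D+\sqrt{KHD/S})$ of rounds, and w.h.p.\ satisfies (a) and (c) of Lemma~\ref{lem:sweep}.
\end{lemma}

We run \texttt{tfw} with this replacement. We also need three properties of the landmarks, which are proved in Appendix~\ref{app:landmarks}.

\begin{lemma} \label{lem:landmarks}
W.h.p.\ the following hold for all $0\le i\le J$ and all $u\in\vertices$.
\begin{enumerate}
\item[(a)] $|L_i|\le\mu2^i$.
\item[(b)] Some $v\in L_i$ has $\dist(u,v)<H_i$ and $\delta(v)\le\delta(u)$.
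\item[(c)] Let $A=\{v:\dist(u,v)<x,\ \delta(v)<y\}$ for any $x,y$. If $i\ge1$ and $A\cap L_{i-1}=\emptyset$, then $|A\cap L_i|\le\mu$.
\end{enumerate}
\end{lemma}

\begin{theorem} \label{thm:tfw}
Consider any strongly connected digraph in the synchronous model of Section~\ref{sec:notation}, and suppose that the vertices know $n$, $m$ and $D$. For every integer $S\ge1$, \texttt{tfw} can be run with $O(S)$ words of memory so that w.h.p.\ every vertex outputs every rumor exactly once, the delay is
\[
\tO\left(m+D+\sqrt{\frac{D\cdot\min\{n,\,mD\}}{S}}\right),
\]
and the number of transmissions is $\tO(m|\edges|)$. The vertices need no identifiers, and each vertex always sends the same message to all its successors.
\end{theorem}

\begin{proof}
There are $O(\log^3n)$ sweeps. We may therefore assume that Lemma~\ref{lem:landmarks} holds and that every sweep whose preconditions are met has the guarantees of Lemma~\ref{lem:memory}.

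Consider a call \textsc{Locate}$(U,K,i)$, and assume inductively that the vertices of $L_i$ know $\delta$. This is true for $L_0$. We have $|U|\le K$, by Lemma~\ref{lem:landmarks}(a) or because $U$ is the set of sources. Write $H=H_i$ and
\[
f(u)=\min\{\delta(v):v\in L_i,\ \dist(u,v)<H\}.
\]
Lemma~\ref{lem:landmarks}(b) and the triangle inequality give
\begin{equation}
f(u)\le\delta(u)<f(u)+H .
\label{eq:f}
\end{equation}

We claim that the while loop maintains $g(u)=\lfloor f(u)/\beta\rfloor$. This holds initially, since $\beta>D$. Suppose that it holds for some $\beta\ge4H$. We check the preconditions of the testing sweeps in the order $i'=0,\dots,i$.

We have $g(u)\le D/H$, and (T1) holds because $L_{i'}\subseteq L_i$. For (T3), let $g(u')>g$ and $v\in Z_g$. By~\eqref{eq:f},
\[
\dist(u',v)\ge\delta(u')-\delta(v)>(g+1)\beta-(g+\tfrac12)\beta\ge2H .
\]
For (T2), let $A=\{v:\dist(u,v)<H,\ \delta(v)<(g(u)+\frac12)\beta\}$. The targets to be counted are those in $A\cap L_{i'}$. If $i'=0$, there is at most one. If $i'\ge1$ and $u$ still participates, then the previous sweep did not acknowledge $u$. Hence $A\cap L_{i'-1}=\emptyset$, and Lemma~\ref{lem:landmarks}(c) applies.

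It follows that $u$ is acknowledged for this $\beta$ if and only if $A\cap L_i\ne\emptyset$, that is, if and only if $f(u)<(g(u)+\frac12)\beta$. The update of $g(u)$ therefore preserves the claim.

The loop ends with $\beta=2H$. By~\eqref{eq:f}, $b(u)\le\delta(u)<b(u)+3H$. So the measuring sweep is valid, and each $u\in U$ is acknowledged once and learns $\delta(u)$. This completes the induction. In the last call, every vertex sees each rumor in exactly one acknowledgment of the measuring sweep.

In a call with index $i$ we have $K=\tO(2^i)=\tO(m)$ and $H_i=\tO(\min\{D,n/2^i\})$. Thus $KH_i=\tO(\min\{mD,n\})$. Summing the bounds of Lemma~\ref{lem:memory} over all sweeps gives the stated delay and $\tO(m)$ transmissions per edge. Choosing the root adds $D$ rounds and at most $m$ transmissions per edge.
\end{proof}

\begin{corollary} \label{cor:tfw}
Under the assumptions of Theorem~\ref{thm:tfw}, the following hold w.h.p. With $O(1)$ words of memory, the delay is $\tO(n)$, and it is $\tO(m+D)$ if $m\ge\min\{D^2,\sqrt{nD}\}$. With $O(\sqrt n)$ words, it is $\tO(m+D)$ for all $m$ and $D$.
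\end{corollary}

\begin{proof}
For $S=1$ the last term of the delay is $\min\{\sqrt{nD},D\sqrt m\}$. This is at most $n$, and it is at most $m$ under the stated condition. For $S=\lceil\sqrt n\rceil$, use $\min\{n,mD\}\le\sqrt{nmD}\le(m+D)\sqrt n$.
\end{proof}

\section{Deterministic setting} \label{sec:deterministic}

We first show that a step of \texttt{bmg} fits in small memory. The delicate part is the numbering. Messages moving towards a sink need distinct time slots, because there is no room to queue them. But a sink can assign a slot only to a vertex that it has already heard from. Appendix~\ref{app:numbering} breaks this circle by repeated halving.

\begin{lemma} \label{lem:numbering}
Suppose that the pointers are acyclic and that the territories have been built. In $O(k\log2k)$ rounds and with $O(1)$ words of memory, the vertices of the sets $\cY(s)$, and no others, obtain values $\nu(v)$ and $h(v)$ as specified in part~3 of \textsc{Step}$(k)$.
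\end{lemma}

The remaining parts are implemented in Appendix~\ref{app:step}.

\begin{lemma} \label{lem:step}
If the pointers are acyclic and $k<2n$, then \textsc{Step}$(k)$ can be carried out deterministically in $O(k\log2k)$ rounds with $O(1)$ words of memory. If it halts, then every vertex has output every rumor exactly once.
\end{lemma}

\begin{lemma} \label{lem:progress}
Suppose that the pointers are acyclic before a step that does not halt. Then they are acyclic afterwards, and every new basin is a union of old basins. If some sink was active, then the number of sinks decreases.
\end{lemma}

\begin{proof}
Let $s$ switch, and let the head of its candidate lie in $\cB(s')$. Suppose that $s'$ also switches. Then $|\cB(s')|\le k$, so $s'$ receives a token that is at most the label of $s$. Since $s'$ is not vetoed, its label is strictly smaller than that of $s$. In particular $s'\ne s$.

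The switch of $s$ changes pointers only in $\cC(s)\subseteq\cB(s)$, on a path that starts at $s$. From any vertex of $\cB(s)$, the new pointers agree with the old ones until they meet this path, and then follow it into $\cB(s')$. Labels decrease along any sequence of switching basins visited in this way. Hence all of $\cB(s)$ is led to one basin whose pointers are unchanged. This proves the first two assertions.

Now let $s$ be the active sink with the smallest label. Every vertex within distance $k$ of $s$ takes its color, so $\cT(s)$ contains all these vertices. Let $C$ be the set of vertices reachable from $s$ within $\cB(s)$. Since $|\cB(s)|\le k$, we have $C\subseteq\cT(s)$. Pointers are edges within $\cB(s)$, so the pointer path of a vertex of $C$ stays in $C$. Thus $C\subseteq\cY(s)\subseteq\cB(s)$, which gives $\cC(s)=C$.

The step does not halt, so $s$ has a candidate. It leaves $C$, and therefore it leaves $\cB(s)$. The token of $s$ stays in another basin, and all other tokens are larger. Hence $s$ switches and ceases to be a sink. No new sink is created.
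\end{proof}

\begin{theorem} \label{thm:bmg}
Consider any strongly connected digraph in the synchronous model of Section~\ref{sec:notation}, with numbered ports and a distinct rumor at every vertex. The deterministic algorithm \texttt{bmg} uses $O(1)$ words of memory and no knowledge of $n$ or $D$. Every vertex outputs every rumor exactly once and halts, within $O(n\log^2n)$ rounds and $O(n|\edges|\log^2n)$ transmissions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:progress}, the pointers are always acyclic and basins only merge. Let $N$ be the smallest power of two with $N\ge n$, and suppose that the algorithm completes the outer iteration $N$ without halting.

We show by induction on $k$ that, after the steps with parameter $k$ in this iteration, every basin has more than $k$ vertices. Before these steps every basin has more than $k/2$ vertices; for $k=1$ this is trivial. So there are fewer than $2N/k$ sinks. Each step with an active sink removes a sink, and hence one of the $2N/k$ steps has no active sink. From that step on, every basin has more than $k$ vertices.

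For $k=N$ this is impossible, so the algorithm halts by the end of iteration $N<2n$. By Lemma~\ref{lem:step}, an iteration $N'\le N$ takes
\[
\sum_{k=1,2,4,\dots,N'}\frac{2N'}{k}\cdot O(k\log2k)=O(N'\log^2N')
\]
rounds. These bounds sum to $O(n\log^2n)$. Each round has at most $|\edges|$ transmissions, and all counters have $O(\log n)$ bits.
\end{proof}

When \texttt{bmg} halts, it has also elected a leader and built spanning trees directed to and from it. Any further batch of one rumor per vertex can be spread in $O(n)$ rounds by repeating the final collection.

Table~\ref{table:summary} compares the algorithms. Two questions remain open. First, we have no lower bound beyond $\Omega(m+D)$, so we do not know whether the square-root term in Theorem~\ref{thm:tfw} is necessary. Second, both algorithms depend on exact timing, and we prove nothing for the asynchronous model of~\cite{GSR}.

\begin{table}[h]
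\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Memory (words) & Delay & Transmissions\\
\hline
\texttt{fwr}, successors served in turn & $O(m)$ & $O(m+D)$ & $O(mn)$\\
\hline
\texttt{tfw} (w.h.p.; $n,m,D$ known) & $O(1)$ & $\tO(m+\min\{\sqrt{nD},D\sqrt m\})$ & $\tO(mn)$\\
\hline
\texttt{tfw} (w.h.p.; $n,m,D$ known) & $O(\sqrt n)$ & $\tO(m+D)$ & $\tO(mn)$\\
\hline
\texttt{bmg} (deterministic; $m=n$) & $O(1)$ & $O(n\log^2n)$ & $O(n^2\log^2n)$\\
\hline
\end{tabular}
\end{center}
\caption{Spreading $m$ rumors, at most one per vertex, in a synchronous strongly connected digraph of bounded in- and out-degree.}
\label{table:summary}
\end{table}

\appendix

\section{Proof of Lemma~\ref{lem:sweep}} \label{app:sweep}

A vertex stores three registers and a constant number of packets and counters, so the memory is $O(1)$ words. All creation times are nonnegative, because $b(u)\le D$ and $j\tau<H$.

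\paragraph{Correctness.}
We maintain the following invariant: during window $j$, every unacknowledged participant has $e(u)\ge j\tau$. It is trivial for $j=0$. Call an unacknowledged participant \emph{near} if $e(u)<(j+1)\tau$.

Fix an attempt. The earliest time at which the probe of $u$ can reach a target of its group is
\begin{equation}
t(u)+\dist(u,Z_{g(u)})=t_0+\sigma(u)\tau+\big(e(u)-j\tau\big).
\label{eq:arrival}
\end{equation}
By the invariant, this is at least $t_0+\sigma(u)\tau$. It precedes the expiry of the probe exactly when $u$ is near. Hence only near participants give rise to reports. Note also that the probe of any participant $u$ travels fewer than $b(u)+H$ edges before it expires.

Let $u$ be near. Fix a shortest path $u=v_0,\dots,v_p$ to a closest target of its group. We claim that no $v_i$ accepts a key larger than that of $u$ by time $t(u)+i$. Suppose that the probe of $u'$ contradicts this.
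\begin{itemize}
\item If $g(u')>g(u)$, the sweep is a testing sweep. Then $\dist(u',v_i)<H$ and $p=e(u)<H$. Thus $\dist(u',v_p)<2H$, contrary to (T3).
\item If $g(u')=g(u)$ and $\sigma(u')>\sigma(u)$, extend the route of that probe along $v_i,\dots,v_p$. This gives
\[
t(u')+\dist(u',Z_{g(u')})\le t(u)+p<t_0+(\sigma(u)+1)\tau\le t_0+\sigma(u')\tau ,
\]
contrary to~\eqref{eq:arrival} and the invariant.
\end{itemize}
By Lemma~\ref{lem:ofl}(a), we conclude that
\begin{equation}
v_p \text{ accepts a probe with key } (g(u),\sigma(u)) \text{ by time } t(u)+p .
\label{eq:accept}
\end{equation}

So a report is created whenever a near participant exists, and by Lemma~\ref{lem:ofl}(b,c) somebody is then acknowledged. The window therefore ends only when no near participant remains. This proves the invariant for $j+1$. After the last window, it proves the first sentence of (a).

In a measuring sweep the only target is $r$, which accepts each key at most once per attempt. An acknowledged participant creates no further probes, so it is acknowledged only once. If $r$ accepts the probe of $u$, then by~\eqref{eq:accept} it does so by time $t(u)+\delta(u)$. It cannot do so earlier, so the age is $\delta(u)$. This completes (a).

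\paragraph{Delay.}
Let $x_j$ be the number of near participants at the start of window $j$. Then $\sum_jx_j\le K$. If $x_j=0$, the window consists of one attempt with $q=1$.

Otherwise, fix an attempt and a near participant $u$, and condition on the past and on $\sigma(u)$. By~\eqref{eq:arrival} and the expiry rule, a report about a participant $u'$ created at a target $v$ has its key in the interval
\[
I(u',v)=t_0+\sigma(u')\tau+\delta(v)+[0,\tau).
\]
Suppose that the following hold for every other near participant $u'$:
\begin{enumerate}
\item[(i)] $\sigma(u')\ne\sigma(u)$;
\item[(ii)] $I(u',v)\cap I(u,v_p)=\emptyset$ for all $v\in Z_{g(u')}$ with $\dist(u',v)<b(u')+H$.
\end{enumerate}
The probe in~\eqref{eq:accept} belongs to a near participant, so by (i) it is the probe of $u$. By (ii), every report with the same key as the resulting report is about $u$. Lemma~\ref{lem:ofl}(b,c) then shows that $u$ is acknowledged.

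For each $u'$, condition (i) excludes one value of $\sigma(u')$. Condition (ii) involves at most $\mu$ targets and excludes at most two values for each. So $u$ is missed with probability at most $(1+2\mu)x_j/q$, which is at most $1/2$ once $q\ge6\mu x_j$. The first such $q$ is used for $\mu$ attempts. Except with probability $x_j2^{-\mu}$, no near participant survives them, and the window ends after at most one more attempt.

Thus w.h.p.\ every window $j$ has $\tO(1)$ attempts, whose values of $q$ sum to $\tO(x_j+1)$. An attempt lasts $O(D+q\tau)$ rounds and $H=O(D)$, so the sweep takes $\tO(DH/\tau+K\tau)$ rounds. The choice of $\tau$ gives
\[
DH/\tau\le D+\sqrt{KHD},\qquad K\tau\le K+2\sqrt{KHD}.
\]
This proves (b).

\paragraph{Transmissions.}
An attempt in window $j$ creates at most $\mu x_j$ reports. Hence each vertex forwards $\tO(K)$ reports and acknowledgments in the whole sweep. It remains to count probes.

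If $\tau=H$, there are $\tO(1)$ attempts, each with at most $K$ probes. Assume now that $\tau<H$, so that $\tau^2\ge HD/K$. Then $H/\tau=O(\sqrt K)$, and the values of $q$ over all attempts sum to $\tO(K)$. In a measuring sweep a vertex accepts at most $q$ probes per attempt, and we are done.

In a testing sweep, a probe with slot $\sigma$ exists only at times in $[t_0+\sigma\tau-H,\ t_0+(\sigma+1)\tau)$. So if a vertex accepts slot $\sigma$ and later slot $\sigma'$, then $\sigma'\ge\sigma-H/\tau$. From one accepted key to the next, either the group stays the same and the slot increases, or the group increases and the slot drops by at most $H/\tau$. The group increases at most $D/H$ times. The number of probes that a vertex accepts in an attempt is therefore at most
\[
q+\frac DH\Big(1+\frac H\tau\Big)\le q+\frac{2D}{\tau}.
\]
Summing over the $\tO(H/\tau)$ attempts gives $\tO(K+DH/\tau^2)=\tO(K)$. This proves (c). \qed

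\section{Proof of Lemma~\ref{lem:memory}} \label{app:memory}

Let $S'=\min\{S,K\}$. Each participant joins one of $S'$ classes uniformly at random. By~\eqref{eq:chernoff}, w.h.p.\ every class has at most $K'=\min\{K,\mu\lceil K/S'\rceil\}$ members. Each class runs its own sweep with parameters $K'$ and $H$. The preconditions of a sweep are inherited by subsets of the participants.

By Lemma~\ref{lem:sweep}, there are known bounds $T'=\tO(K'+D+\sqrt{K'HD})$ and $M=\tO(K')$ with the following property. W.h.p.\ each of these sweeps, run alone, is correct, lasts at most $T'$ rounds, and makes each vertex send in at most $M$ rounds. Fix random choices of the sweeps for which this holds.

The root draws $S'$ independent starting delays uniformly from $\{1,\dots,S'M\}$ and broadcasts them in $O(S'+D)$ rounds. Every vertex stores them. At a given vertex and time, each delayed sweep sends with probability at most $1/S'$, independently of the others. By~\eqref{eq:chernoff} and a union bound, w.h.p.\ no vertex ever has more than $\mu$ messages to send at once.

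We simulate each time unit by $\mu$ rounds, and tag each message with its class. For each class and each of its three floods, a receiver needs only an unexpired arriving packet of largest key. It can select this packet as the messages come in, breaking ties by packet content so that the order of arrival is irrelevant. Thus $O(1)$ words per class suffice.

The procedure takes
\[
O(S'+D)+\mu(S'M+T')=\tO\big(K+D+\sqrt{KHD/S'}\big)
\]
rounds. If $S'\ne S$, then $S'=K$ and the last term is $O(D)$. Each vertex sends in at most $S'+S'M=\tO(K)$ rounds. \qed

\section{Proof of Lemma~\ref{lem:landmarks}} \label{app:landmarks}

The root is determined by the input, so it is independent of $\rho$. The expected number of vertices with $\rho(v)\le2^i$ is $2^i$. Part (a) therefore follows from~\eqref{eq:chernoff}.

For (b), fix a shortest path from $u$ to $r$. If $\delta(u)<H_i$, take $v=r$. Otherwise $H_i\le D$, so $i\ge1$ and $H_i\ge\lambda n/2^i$. The first $H_i$ vertices of the path then all miss $L_i$ with probability at most $e^{-\lambda}$.

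For (c), there are at most $n^3$ nonempty sets $A$ of the given form, and they do not depend on $\rho$. If $r\in A$, the assertion is vacuous, so let $r\notin A$. If $|A|2^i/n\le2\lambda$, then $|A\cap L_i|>\mu$ has probability at most $2^{-\mu}$ by~\eqref{eq:chernoff}. Otherwise $i\ge2$ and $|A|2^{i-1}/n>\lambda$, so $A$ misses $L_{i-1}$ with probability at most $e^{-\lambda}$. A union bound completes the proof. \qed

\section{Proof of Lemma~\ref{lem:numbering}} \label{app:numbering}

In a breadth-first search, each vertex reached records one predecessor from which it first heard. We call this predecessor its \emph{feeder}. The sink $s$ can \emph{announce} one message per round to $\cT(s)$: every vertex repeats what it receives from its feeder. An announcement arrives within $k$ rounds.

Territories are disjoint. In this proof a vertex ignores all messages from outside its territory, so we may consider one sink $s$. The set $\cY=\cY(s)$ is a tree under the pointers, and it has at most $k$ vertices. All children in $\cT(s)$ of a vertex of $\cY$ belong to $\cY$. The vertices of $\cT(s)\setminus\cY$ run the same program, but nothing that they send along pointers is used in $\cY$. They relay announcements and are never named in one.

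First, every vertex repeats $k$ times the update $z(v)\leftarrow1+\sum_{v'}z(v')$, where the sum is over its children and initially $z=1$. Each $v\in\cY$ then knows the size $z(v)$ of its subtree. From now on, it sends its label and $z(v)$ along its pointer in every round.

Let $\nu$ be the preorder numbering of $\cY$, with children ordered by label. Thus $\nu(s)=0$, and for a child $x$ of $p$,
\begin{equation}
\nu(x)-\nu(p)=1+\sum_{\substack{x'\text{ child of }p\\ \text{with smaller label than }x}}z(x'),\qquad h(x)-h(p)=1 .
\label{eq:preorder}
\end{equation}
In any round, $p$ can evaluate~\eqref{eq:preorder} for each child in turn by scanning its buffers, using $O(1)$ words.

Call a vertex \emph{informed} if it knows $\nu$ and $h$. Initially only $s$ is informed. The uninformed vertices of $\cY$ form subtrees, which we call \emph{pieces}. The top vertex of each piece points to an informed vertex. For $\theta=k,k/2,\dots,1$ we run one iteration. It starts with all pieces of size at most $\theta$, and it has three stages.

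\begin{enumerate}
\item Each uninformed vertex computes the size of its subtree within its piece, in $k$ rounds as above. It is \emph{selected} if this size exceeds $\theta/2$ and the size of none of its uninformed children does. In a piece, the vertices whose size exceeds $\theta/2$ form a chain. So a piece of size greater than $\theta/2$ has exactly one selected vertex, and the other pieces have none.

\item A selected vertex $v$ sends a record up its piece, for $k$ rounds. At a vertex $x$, the record consists of the label of $v$, $\nu(v)-\nu(x)$ and $h(v)-h(x)$. It is updated on each edge by~\eqref{eq:preorder}. Each uninformed vertex on the way keeps its record and sends it along its pointer in every round. No vertex holds more than one record.

\item Let $p$ be informed, and let $x$ be an uninformed child of $p$ that presents a record for $v$. Then $p$ can compute $\nu(x)$, $\nu(v)$ and $h(v)$ from its buffers. At time $k+\nu(x)-h(p)$ of this stage, $p$ releases a message with the label of $v$, $\nu(v)$ and $h(v)$. The message follows the pointers without waiting and reaches $s$ at time $k+\nu(x)$, where it is announced. The vertex $v$ becomes informed at the end of the stage.
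\end{enumerate}

In the third stage, different messages have different values $\nu(x)$, so they reach $s$ at different times. Two messages at the same vertex at the same time would reach $s$ together. Hence messages never meet, and no queue is needed.

Removing its selected vertex splits a piece into parts of size at most $\theta/2$. After the iteration with $\theta=1$, every vertex of $\cY$ is informed. There are $\log_22k$ iterations, each of $O(k)$ rounds. \qed

\section{Proof of Lemma~\ref{lem:step}} \label{app:step}

\paragraph{Activation.}
Apply the update for $z$ from Appendix~\ref{app:numbering} $k$ times, now over all pointers. Then $z(s)$ counts the vertices within $k$ pointer steps of $s$. Either this is $|\cB(s)|$, or both numbers exceed $k$. So $s$ learns whether it is active.

\paragraph{Territories and numbering.}
The colors are found by flooding the minimum for $k$ rounds, and the first search takes $k$ more. After Lemma~\ref{lem:numbering}, each vertex of $\cT(s)$ knows whether it lies in $\cY(s)$. The second search is complete after $k$ rounds, since $|\cY(s)|\le k$. In this search each vertex records the label of its feeder and the port that the feeder used.

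The pointer of a vertex of $\cC(s)\setminus\{s\}$ is an edge into $\cY(s)$, and hence into $\cC(s)$. So $\cC(s)$ is a tree under the pointers. In $O(k)$ rounds, $s$ can therefore announce a query to $\cC(s)$ and obtain the sum of the answers.

\paragraph{Candidate.}
If any edge leaves $\cC(s)$, then one with port number at most $k$ does. Indeed, a vertex of $\cC(s)$ has at most $k-1$ successors in $\cC(s)$, so if it has $k$ or more ports, one of the first $k$ leads outside.

Give the edge at port $j\le k$ of $v\in\cC(s)$ the code $\nu(v)k+j$. The codes are distinct and lie in $\{1,\dots,k^2\}$. The tail keeps sending the code over the edge, together with the label of $s$. When $s$ announces an interval, each vertex of $\cC(s)$ counts the codes in that interval that it sends. It subtracts the number of such codes that it receives from $\cC(s)$.

In the sum of these answers, the edges inside $\cC(s)$ cancel. What remains is the number of edges that leave $\cC(s)$ and have a code in the interval. A binary search with $O(\log2k)$ queries thus finds a candidate or shows that there is none. The sink announces the result.

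If there is no candidate, then $\cC(s)=\vertices$. Each vertex $v$ releases its rumor at time $k+\nu(v)-h(v)$ of a final stage. The rumor follows the pointers and reaches $s$ at time $k+\nu(v)$, so no two rumors meet. The sink announces each rumor on arrival, and every vertex outputs it. All vertices halt after $O(k)$ rounds.

\paragraph{Veto and switch.}
The veto takes $k+1$ rounds and one register. The sink then announces whether it switches.

To mark the path, each vertex of $\cC(s)\setminus\{s\}$ starts with the pair consisting of the label and the port of its feeder in the second search. The sink holds an empty pair throughout. For $k$ rounds, each vertex sends its current pair to its successors, and each vertex other than $s$ replaces it by the pair received from its feeder.

In this way the tail of the candidate sees, one per round, the pairs describing all edges of its search path from $s$. It forwards them along the pointers, and $s$ announces them. Each vertex named in a pair stores that port as its new pointer, and the tail of the candidate stores the port of the candidate. This takes $O(k)$ rounds.

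Throughout the step, a vertex stores a constant number of labels and of integers bounded by a polynomial in $n$. \qed

\end{document}
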